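# A Short Proof of the Strong Convergence of the Sufficient Descent Polak-Ribière-Polyak Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved that the sufficient descent Polak-Ribière-Polyak (SDPRP) method satisfies $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$ under each of two Armijo-type line searches, with a separate analysis for each. We give one short, direct proof for both. It assumes that $f$ is continuously differentiable and that, on the initial level set, $f$ is bounded below and $\nabla f$ is Lipschitz continuous. The proof rests on a dichotomy: after a short step the search direction is comparable in length to the gradient, and after a long step the gradient is already small. The bounded level set previously assumed for the second line search is not needed.

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in R^n, \tag{1}$$
where $f:R^n\to R$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Zhang, Zhou and Li [1] added a third term to the Polak-Ribière-Polyak (PRP) conjugate gradient direction. Their SDPRP method takes steps
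$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$
with $d_0=-g_0$ and
$$d_k=-g_k+\frac{(g_k^\top y_{k-1})\,d_{k-1}-(g_k^\top d_{k-1})\,y_{k-1}}{\|g_{k-1}\|^2},\qquad k\ge1. \tag{3}$$
The fraction in (3) is orthogonal to $g_k$. Hence, for any choice of stepsizes,
$$g_k^\top d_k=-\|g_k\|^2,\qquad \|g_k\|\le\|d_k\|. \tag{4}$$

The result of [1] is that $\liminf_{k\to\infty}\|g_k\|=0$ under an Armijo-type line search. *Strong convergence* means that
$$\lim_{k\to\infty}\|g_k\|=0. \tag{5}$$
For the classical PRP method, results of this kind were obtained with specially designed line searches by Grippo and Lucidi [2] and by Shi and Shen [3]. Zhou and Zhou [4] treated a modified Hestenes-Stiefel method, and Li and Zhou [5] studied the strong convergence of the directions (3) under the standard Armijo condition.

Our subject is the main result of Sun and Liu [6, Theorems 8 and 10], which establishes (5) for the SDPRP method under two line searches, recalled in Section 2. Their proof uses six lemmas and treats the two searches separately. For the first, they bound $\|d_k\|/\|g_k\|$ above and $\alpha_k$ below. For the second, they adapt an argument by contradiction from [4]. Using a bounded level set, it bounds the gradients, then the directions, and then the stepsizes along a subsequence on which two consecutive gradients stay away from zero.

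In this paper both theorems are derived from one lemma and one inequality, under Assumption 1 below. We measure a step by
$$q_k=\frac{\alpha_k\|d_k\|^2}{\|g_k\|^2}. \tag{6}$$
If $q_{k-1}$ is below a fixed threshold, then $\|d_k\|\le C\|g_k\|$, and the usual analysis of backtracking applies. The first line search never exceeds this threshold. The second may do so, but then its acceptance test already forces $g_k$ to be small, and no estimate of $d_k$ or $\alpha_k$ is needed. This last observation is our contribution, and it replaces the argument by contradiction.

The other ingredients are known. The estimate of $d_k$ in the first case is that of [6, (23) and (46)]. The principle that short steps keep PRP directions under control appears in [2] and in Gilbert and Nocedal [7]. The first-crossing argument in Lemma 3 is a variant of the classical analysis of Wolfe steps [8, Chapter 3]. Iterations are also split into two classes in the analysis of a restarted method in [9], whereas our split leaves the algorithm unchanged. None of these results is assumed below.

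Section 2 states the method and proves the lemma. Section 3 proves strong convergence, and Section 4 contains closing remarks.

## 2. The SDPRP Method and Its Line Searches

Let $\Omega=\{x\in R^n\mid f(x)\le f(x_0)\}$.

**Assumption 1.**

(H1) $f$ is bounded below on $\Omega$.

(H2) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

In [6], the Lipschitz condition is imposed on an open convex set containing $\Omega$. Theorem 8 there also assumes (H1). Theorem 10 there assumes instead that $\Omega$ is bounded, which implies (H1) by compactness. Thus Assumption 1 holds in both settings.

Fix $\mu,\rho,c\in(0,1)$, $\nu>0$ and $L_0>0$. Following [6], define the Lipschitz estimates
$$L_k=\max\left\{L_{k-1},\frac{\|y_{k-1}\|}{\|s_{k-1}\|}\right\},\qquad k\ge1. \tag{7}$$

*Line Search I.* With $\delta_k=(1-c)\|g_k\|^2/(L_k\|d_k\|^2)$, try $\alpha=\delta_k,\rho\delta_k,\rho^2\delta_k,\ldots$ and accept as $\alpha_k$ the first value satisfying
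$$f(x_k+\alpha d_k)\le f_k-\mu\alpha\|g_k\|^2. \tag{8}$$

*Line Search II.* Try $\alpha=1,\rho,\rho^2,\ldots$ and accept as $\alpha_k$ the first value satisfying
$$f(x_k+\alpha d_k)\le f_k-\nu\alpha^2\|d_k\|^4. \tag{9}$$

Our $\nu$ is also called $\mu$ in [6]. If only one search is used, the parameters belonging to the other may be fixed arbitrarily.

**Algorithm 2 (SDPRP method).**

*Step 0.* Choose $x_0\in R^n$ and set $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Form $d_k$ and $L_k$, and obtain $\alpha_k$ from Line Search I or II. The choice may vary with $k$.

*Step 3.* Define $x_{k+1}$ by (2), increase $k$ by one, and return to Step 1.

Since (H2) remains true when $L$ is increased, we take $L\ge\max\{1,\nu,L_0\}$ from now on.

**Lemma 3.** *Suppose that (H2) holds. Then every line search in Algorithm 2 terminates, all iterates lie in $\Omega$, and*
$$q_k\ge\frac{\rho\eta}{1+\|d_k\|^2},\qquad\text{where }\ \eta=\frac{\min\{1-\mu,\ 1-c,\ 1/2\}}{L}. \tag{10}$$

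*Proof.* Assume inductively that $x_0,\ldots,x_k\in\Omega$, and let $g_k\ne0$. Then $L_k\le L$ by (7) and (H2). For a trial step $\alpha>0$, put $q=\alpha\|d_k\|^2/\|g_k\|^2$. We claim that, for $\sigma\in(0,1)$,
$$Lq\le1-\sigma\quad\Longrightarrow\quad f(x_k+\alpha d_k)\le f_k-\sigma\alpha\|g_k\|^2. \tag{11}$$
Indeed, $\varphi(t)=f(x_k+td_k)$ has $\varphi'(0)=-\|g_k\|^2$. If the conclusion of (11) fails, there is a first $t\in(0,\alpha)$ with $\varphi'(t)=-\sigma\|g_k\|^2$. As $\varphi$ decreases on $[0,t]$, we have $x_k+td_k\in\Omega$, and (H2) gives
$$(1-\sigma)\|g_k\|^2=\varphi'(t)-\varphi'(0)\le Lt\|d_k\|^2<Lq\|g_k\|^2.$$
This proves (11).

Now let $q(1+\|d_k\|^2)\le\eta$. Taking $\sigma=\mu$ in (11) gives (8). Taking $\sigma=1/2$ gives (9), because
$$\nu\alpha^2\|d_k\|^4=\nu q\|d_k\|^2\cdot\alpha\|g_k\|^2\le\tfrac12\alpha\|g_k\|^2.$$
So both searches terminate, and $x_{k+1}\in\Omega$. The first trial has $q\ge\eta$, since its value is $(1-c)/L_k$ in Search I and $\|d_k\|^2/\|g_k\|^2\ge1$ in Search II. The accepted step is either the first trial or $\rho$ times a rejected one, and (10) follows. □

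## 3. Strong Convergence

**Theorem 4.** *Suppose that (H1) and (H2) hold. Then Algorithm 2 either stops at a stationary point or generates a sequence with $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that the algorithm does not stop. Set
$$\varepsilon_k=\begin{cases}(f_k-f_{k+1})/\mu&\text{if step $k$ uses Search I},\\[2pt] \sqrt{(f_k-f_{k+1})/\nu}&\text{if step $k$ uses Search II}.\end{cases}$$
The sequence $\{f_k\}$ decreases and is bounded below, so $\varepsilon_k\to0$. By (8), (9) and (4),
$$\alpha_k\|g_k\|^2\le\varepsilon_k\ \text{ in both searches},\qquad \alpha_k\|d_k\|^2\le\varepsilon_k\ \text{ in Search II}. \tag{12}$$
Fix $k\ge1$, and put $C=1+2L/L_0$.

*Case 1 (short step): $q_{k-1}\le1/L_0$.* By (3) and (H2),
$$\|d_k\|\le\left(1+\frac{2\|y_{k-1}\|\,\|d_{k-1}\|}{\|g_{k-1}\|^2}\right)\|g_k\|\le(1+2Lq_{k-1})\|g_k\|\le C\|g_k\|.$$
Together with (12) and (10), this yields
$$\varepsilon_k\ge\alpha_k\|g_k\|^2=q_k\frac{\|g_k\|^4}{\|d_k\|^2}\ge\frac{\rho\eta}{C^4}\cdot\frac{\|g_k\|^2}{1+\|g_k\|^2}.$$

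*Case 2 (long step): $q_{k-1}>1/L_0$.* Search I would give $q_{k-1}\le(1-c)/L_{k-1}<1/L_0$, so step $k-1$ used Search II, and $\alpha_{k-1}\le1$. By (6) and (12),
$$\|g_{k-1}\|^2<L_0\alpha_{k-1}\|d_{k-1}\|^2\le L_0\varepsilon_{k-1},\qquad \|s_{k-1}\|^2\le\alpha_{k-1}\|d_{k-1}\|^2\le\varepsilon_{k-1}.$$
Hence
$$\|g_k\|\le\|g_{k-1}\|+L\|s_{k-1}\|\le\bigl(\sqrt{L_0}+L\bigr)\sqrt{\varepsilon_{k-1}}.$$

In either case,
$$\frac{\|g_k\|^2}{1+\|g_k\|^2}\le\frac{C^4}{\rho\eta}\,\varepsilon_k+\bigl(\sqrt{L_0}+L\bigr)^2\varepsilon_{k-1}. \tag{13}$$
The right side tends to zero, and therefore so does $\|g_k\|$. □

Using Search I throughout gives [6, Theorem 8]. Using Search II throughout gives [6, Theorem 10], with boundedness of $\Omega$ weakened to (H1). Inequality (13) also provides a quantitative statement.

**Corollary 5.** *Suppose that (H1) and (H2) hold and that Algorithm 2 does not stop. Then $\sum_k\|g_k\|^4<\infty$. If only Search I is used, then $\sum_k\|g_k\|^2<\infty$.*

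*Proof.* By Theorem 4, $\{\|g_k\|\}$ is bounded. So (13) gives $\|g_k\|^2\le M(\varepsilon_k+\varepsilon_{k-1})$ for a constant $M$. Since $\sum_k(f_k-f_{k+1})<\infty$, the sequence $\{\varepsilon_k\}$ is square summable, and it is summable if only Search I is used. □

## 4. Conclusion

Under (H1) and (H2), both strong convergence theorems of Sun and Liu follow from inequality (13). The proof needs no a priori bound on the iterates or gradients, and it uses the Lipschitz condition only at points of the level set. The fourth power in (9) is what makes it work: the test controls $\alpha_k\|d_k\|^2$, which is exactly the numerator of $q_k$. For the same reason, the argument does not cover the original test of [1], where $\|d_k\|^2$ appears in place of $\|d_k\|^4$. The line searches are those of [6], to which we refer for numerical results.
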